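# Asymptotically Exact Memorization Capacity of Deep and Wide Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the memorization capacity of Transformers leave constant or logarithmic factors open, and the efficient constructions choose the shape of the network. We determine the capacity of a given dense architecture, including the leading constant. We consider softmax Transformers without layer normalization that have $P$ integer weights of $B$ bits each, ternary weights included. Depth and width must be at least polylogarithmic in $P$, and the heads and feedforward layers must meet mild size conditions. Take $T$ tokens from any stationary ergodic source of entropy rate $H>0$, and a context length $n$ with $\log P\ll n\ll T$. When $T$ is of order $P\min\{B,n\}$, we prove that the smallest training cross-entropy is, in probability,

$$\max\Big\{H-\frac PT\min\{B,\,nH\},\ 0\Big\}+o(1).$$

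Here $B$ is at most polynomial in $P$, and if $B>nH$ the depth must be $o(n/\log P)$. For arbitrary labels and $B\le\log^2P$, we prove that the exact memorization capacity is $(1+o(1))PB$ bits. Both results rest on a construction that makes almost every entry of the query, key, value, output and feedforward matrices a readable memory cell. They concern the existence of weights, not training algorithms.

## 1 Introduction

How much data can a Transformer of a given size and precision fit? Kim et al. (2023) opened the theoretical study of this question. They showed that $\tilde O(d+n+\sqrt{nN})$ parameters memorize $N$ sequence pairs of length $n$ with separated tokens in dimension $d$, and that the total number of bits is optimal up to logarithmic factors.

Their networks differ from those in use. Only non-zero weights are counted, the weights are long, and almost all the data sits in the feedforward layers. A practitioner instead fixes a dense architecture and a number format, and minimizes cross-entropy. In that setting Kim et al. observed linear rather than square-root growth, and conjectured that bounded depth and precision are responsible. Later experiments measured about 2 bits per parameter (Allen-Zhu & Li, 2025) and about 3.6 bits per parameter (Morris et al., 2025). Such measurements depend strongly on the training protocol (Basareh et al., 2026).

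A bound that is tight up to logarithmic factors cannot say whether these constants are limits of the architecture. This leaves two questions. Exactly how many bits of training loss can one parameter remove? Does the answer depend on where the parameter sits?

We answer both for the deep and wide architectures of Definition 3.1. Our contributions are as follows.

- We determine the optimal training loss on every stationary ergodic source of positive entropy rate. Under the context and depth conditions of Theorem 3.1, a parameter is worth $\min\{B,nH\}$ bits. This is its own length or the entropy of one context window, whichever is smaller.
- For token and sequence classification with $B\le\log^2P$, we prove a sharp threshold for exact memorization at $PB$ bits of labels (Theorem 4.1).
- We show that a $1-o(1)$ fraction of all weights can hold arbitrary data that the network itself can read (Lemma A.3). Attention weights therefore store as much as feedforward weights.

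### 1.1 Related works

**Memorization capacity.** Vardi et al. (2022) showed that ReLU networks memorize $N$ separated points with $\tilde O(\sqrt N)$ parameters. The closest works to ours are Kim et al. (2023) and Kajitsuka & Sato (2025), which prove such bounds for Transformers, together with trade-offs between size and precision. Their bit counts are optimal up to logarithmic factors. Mahdavi et al. (2024) and Madden et al. (2024) treat one-layer models with real weights. Nichani et al. (2025) show that either attention or feedforward parameters can store a proportional number of facts, again up to logarithmic factors.

To our knowledge, no earlier result gives the leading constant for a dense Transformer. Our theorems are analogous to the theorem of Lupanov (1958) that the counting bound for Boolean circuits is asymptotically exact.

**Transformer expressivity.** Yang et al. (2026) determine the VC dimension of hard-attention Transformers almost exactly, and Dooley et al. (2026) give bounds for softmax attention that are polynomial in $n$. Our lower bound on the loss instead uses rational approximation, which Telgarsky (2017) applied to ReLU networks.

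Our construction uses several known devices: compiling programs into Transformers (Weiss et al., 2021), selecting a position with a quadratic logit (see Yang et al., 2026), gating a head with a blank token (Huben & Morris, 2023), and linearizing softmax at small inputs (Giannou et al., 2023).

## 2 Preliminaries

### 2.1 Notation

Logarithms are binary and $[a]=\{1,\dots,a\}$. We write $\sigma_R$ for ReLU, $\sigma_S$ for columnwise softmax, and $\operatorname{sig}(x)=1/(1+e^{-x})$. The standard unit vectors are $\boldsymbol e_i$. The vocabulary size $V\ge2$ and the number of classes $C\ge2$ are fixed.

### 2.2 Transformer architecture

We use the blocks of Kim et al. (2023). A Transformer consists of a tokenwise linear map into $\mathbb R^m$, then $L$ blocks, then a tokenwise linear map to $V$ or $C$ logits. Each block applies

$$\boldsymbol Z\mapsto\boldsymbol Z+\sum_{i=1}^h\boldsymbol W_i^{(O)}\boldsymbol W_i^{(V)}\boldsymbol Z\,\sigma_S\big[(\boldsymbol W_i^{(K)}\boldsymbol Z)^T\boldsymbol W_i^{(Q)}\boldsymbol Z\big]$$

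with $h\ge1$ heads of size $k$, followed by

$$\boldsymbol Z\mapsto\boldsymbol Z+\boldsymbol W^{(2)}\sigma_R(\boldsymbol W^{(1)}\boldsymbol Z+\boldsymbol b^{(1)}\boldsymbol 1^T)+\boldsymbol b^{(2)}\boldsymbol 1^T$$

with $q$ hidden units. Our results hold with or without a causal mask.

A sequence $x\in[V]^n$ is presented as the columns $(x_j,j)$ for $j=0,\dots,n$, where $x_0=0$ is a start token. All weights are integers in $[-A,A]$ for some integer $A\ge1$, and the *bit complexity* is $B=\log(2A+1)$. Activations are computed exactly. We put

$$P=Lm(4hk+2q),\qquad\lambda=\lceil\log P\rceil.$$

Thus $P$ counts every entry of the matrices in the blocks, zero or not.

## 3 Memorization Capacity of Dense Transformers

### 3.1 Problem setting

All limits are taken along a family of architectures with $P\to\infty$.

**Definition 3.1.** Let $c_0$ be a sufficiently large absolute constant. A family is *regular* if

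1. $L\ge\lambda^{c_0}$, $m\ge\lambda^{c_0}$ and $q\ge m/\lambda$,
2. $k\to\infty$ and $k=o(m)$, and
3. $n\le P^{O(1)}$ and $B\le P^{O(1)}$.

The usual proportions $hk=m$ and $q=4m$ are allowed, provided that both $h$ and $k$ grow. In a regular family, biases and embeddings add only $o(P)$ weights.

Let $(y_t)_{t\in\mathbb Z}$ be a stationary ergodic process over $[V]$. The *corpus* is $y_{-n},\dots,y_{T-1}$, and *window $t$* is $y_{t-n},\dots,y_{t-1}$. A Transformer $\mathcal N$ predicts the distribution $p_{\mathcal N}$ given by the softmax of its logits at position $n$. The optimal training loss of an architecture is

$$\mathcal L^*=\min_{\mathcal N}\frac1T\sum_{t=0}^{T-1}-\log p_{\mathcal N}(y_t\mid y_{t-n},\dots,y_{t-1}),$$

where the minimum is over all settings of its weights.

### 3.2 Main results

**Theorem 3.1.** *Fix a stationary ergodic source with entropy rate $H>0$ and a regular family. Suppose that $n/\log P\to\infty$ and $n/T\to0$, and that either $B\le nH$ or $L\log P=o(n)$. If*

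$$\frac{P\min\{B,\,nH\}}{TH}\to\alpha\in(0,\infty),$$

*then $\mathcal L^*\to H\max\{1-\alpha,0\}$ in probability.*

We sketch the proof in Section 3.3 and give it in full in Appendix A.

**Remark 3.2. *Fixed bit complexity.*** For fixed $B$, the optimal loss falls linearly in $P$ and vanishes at $P=(1+o(1))TH/B$. This gives the exact slope of a linear trend like the one observed by Kim et al. (2023). The result also holds for weights from any fixed finite set $\mathcal A$ of rationals containing $0,\pm1$, with $B=\log|\mathcal A|$ (Remark A.4). This includes floating-point formats. Regular architectures thus have no asymptotic ceiling at 2 or 3.6 bits per parameter.

**Remark 3.3. *Parameter contribution.*** The shape enters only through $P$. The feedforward layers may hold almost all of the parameters or almost none. Their dominance in Kim et al. (2023, Remark 3.7) is therefore a property of that construction. For test loss, Kaplan et al. (2020) observed a similar insensitivity to shape.

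**Remark 3.4. *Large bit complexity.*** When $L\log P=o(n)$, precision beyond $nH$ bits does not help. The loss then vanishes at $P=(1+o(1))T/n$, whatever the entropy rate.

Some depth restriction is necessary here. Take a uniform i.i.d. source with $n\approx\lambda^{3/2}$, $B\approx\lambda^2$ and $T=2Pn$, so that $\alpha=1/2$. The windows are distinct with high probability, and the network of Theorem 4.1 has loss $o(1)$.

### 3.3 Proof sketch

The construction has four stages.

- **Stage 1. Programs.** A vanishing fraction of the blocks and coordinates runs a short program at every position.
- **Stage 2. Weight Lookup.** The other blocks are filled with data. Each position switches off all their hidden units and heads but one, and probes that one to read a stored word.
- **Stage 3. Window Location.** An index of $o(P)$ weights tells the network where its window lies in the corpus.
- **Stage 4. Digit Extraction.** Each word holds a compressed segment of text. The network uses its context to subtract the leading digits of the word, which exposes the next token.

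The main difficulty is Stage 2. Arbitrary matrices disturb the residual stream, query and key entries are visible only through a softmax, and value and output matrices only through their product.

For the lower bound, we count weight settings when $B\le nH$. Otherwise we count the behaviors of the network on the roughly $2^{nH}$ typical windows.

## 4 Memorization Capacity in Other Tasks

A *query* is a pair $(x,j)\in[V]^n\times[n]$. Under a causal mask we identify queries that have the same prefix $x_1,\dots,x_j$. A Transformer *memorizes* a set of labeled queries if, for each of them, the correct label has the strictly largest logit at position $j$ on input $x$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and a regular family with $B\le\lambda^2$. For all large $P$, the following hold for every set of $N$ distinct queries.*

1. *If $N\log C\le(1-\varepsilon)PB$, then every labeling by $[C]$ can be memorized.*
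2. *If $N\log C\ge(1+\varepsilon)PB$, then at most a $2^{-\varepsilon PB/2}$ fraction of the labelings can be memorized.*

Sequence classification has one query per sequence, and a sequence-to-sequence mapping has $n$. For these architectures and inputs, the theorem replaces the logarithmic gap in Kim et al. (2023, Remark 3.4) by a factor $1+o(1)$. The proof is in Appendix B.

## 5 Conclusions

Under the conditions of Theorem 3.1, each parameter of a dense Transformer can remove $\min\{B,nH\}$ bits of training loss, and asymptotically no more. Our proofs do not cover constant depth, layer normalization or rounded activations. They also leave open how closely gradient-based training can approach this limit.

## A Proof of Theorem 3.1

Throughout, the family is regular and $P$ is large. *Polylog* means $O(\lambda^a)$ for an absolute exponent $a$. Implied constants may depend on the family, the source and $\varepsilon$. We take $c_0$ larger than all these exponents, so that polylog quantities are both $o(L)$ and $o(m)$.

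An integer is *short* if it has polylog bits. A number is *moderate* if its absolute value is at most $2^{B\cdot\mathrm{polylog}}$.

### A.1 Stage 1: Programs

Put $\Delta=2^{\lambda^2}$. In a *pruned run* of a Transformer, each attention softmax may discard any positions whose logits are at least $\Delta$ below the largest, and renormalize the rest.

**Lemma A.1.** *The outputs of a pruned run and of the true run differ by $o(1)$, uniformly over weights and inputs.*

*Proof.* Use the maximum norm. In either run, a subblock multiplies $1+\|\boldsymbol Z\|$ by at most $(AP)^{O(1)}$. All states are therefore bounded by $\Lambda=(AP)^{O(L)}$. On such states a true subblock is $\Lambda^{O(1)}$-Lipschitz, and pruning changes its output by at most $\Lambda^{O(1)}e^{-\Delta}$. The final difference is at most $\Lambda^{O(L)}e^{-\Delta}$. This tends to zero because $L\log\Lambda\le P^{O(1)}=o(\Delta)$. $\square$

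A *program* is a list of polylog instructions, executed at all positions in parallel. Position $j$ starts with registers holding $x_j$ and $j$. Each instruction writes one of the following to a fresh register.

- **(I1)** An affine combination of registers with moderate integer coefficients, or its ReLU.
- **(I2)** The value of a given register at the position named by an integer register. We call this a *fetch*. The address is clamped to $[0,n]$, or to $[0,j]$ under a causal mask.
- **(I3)** The value $\operatorname{sig}(v)$ for a register $v$. Position $0$ writes $0$.

All register values are moderate. Instruction (I1) provides *thresholds* and *gates*:

$$[z\ge a]=\sigma_R(3z-3a+2)-\sigma_R(3z-3a+1),$$

$$\beta z=\sigma_R(z-M(1-\beta))-\sigma_R(-z-M(1-\beta)).$$

The first holds for integers $z,a$, and its right side is unchanged if $z$ is perturbed by at most $1/3$. The second holds for $\beta\in\{0,1\}$ and $|z|\le M$.

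Successive thresholds extract the bits of a short integer, even from an approximation within $1/3$. Thresholds also simulate Boolean gates. A program can therefore apply any Boolean circuit of polylog size to short integers. In particular, it can compute $j^2$ and $f_j=[j\ge1]$.

A Transformer *executes* a program if, on every input, some pruned run ends with the register values in designated coordinates.

**Lemma A.2.** *Every program can be executed with polylog blocks and polylog coordinates.*

*Proof.* Since $z=\sigma_R(z)-\sigma_R(-z)$, one feedforward subblock can write $2Az+az'$ to a fresh coordinate for any integer $|a|\le2A$. It uses two copies of each hidden unit. Horner's rule in base $2A$ then multiplies a register by a moderate integer in polylog blocks. A bias supplies the constant $1$. This gives (I1).

For (I2) with address $a$, use the query $(-\Delta,2\Delta a)$ and give position $i$ the key $(i^2,i)$. These entries are first computed in registers, so the head needs only the weights $0,\pm1$. The logit is $\Delta a^2-\Delta(i-a)^2$, and we discard all $i\ne a$.

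For (I3), take a moderate integer $\Gamma\ge\Delta+\max|v|$. Use the query $(-\Gamma,2\Gamma j,v-\Gamma j^2)$, the key $(i^2,i,f_i)$ and the value $f_i$. The logit is $f_i\,(v-\Gamma(i-j)^2)$. Discarding all $i\notin\{0,j\}$ gives the required output.

All unused weights are zero. $\square$

### A.2 Stage 2: Weight lookup

Put $R=2A+1=2^B$. A *table* of word length $s$ is a list of $J$ integers in $[0,R^s)$, called *words*, where $s$ is polylog. Its *size* is $Js$. We add a fourth instruction. Each use of it has its own table.

- **(I4)** *Lookup.* Each position $j\ge1$ writes the word whose index is in an integer register, with error at most $\eta$. The index is clamped to the valid range, and $1/\eta$ is any prescribed moderate number. Position $0$ writes $0$.

If the words are short, we take $\eta=1/3$ and round, so the lookup is exact.

**Lemma A.3.** *Fix $\varepsilon>0$. Every program whose tables have total size at most $(1-\varepsilon)P$ can be executed by the given architecture.*

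*Proof.* Reserve polylog coordinates for registers. Reserve four *ports* $\boldsymbol p^Q,\boldsymbol p^K,\boldsymbol p^V,\boldsymbol p^O$ of $k-3$ coordinates each. The remaining $m'=(1-o(1))m$ coordinates form a vector $\boldsymbol z$. The ports and $\boldsymbol z$ are zero outside lookups.

**Addressing.** Let $i$ be a short index with bits $i_r$, and let $\Gamma$ be a moderate integer. Compute registers holding $\Gamma i_r$ and $\Gamma(1-i_r)$. For each fixed $i'$, a sum of some of these registers equals

$$D_{i'}=\Gamma\cdot(\text{Hamming distance between }i\text{ and }i').$$

This is $0$ for $i'=i$ and at least $\Gamma$ otherwise.

Suppose $|v|\le\Gamma$. For every $i'$, connect the units $\sigma_R(\pm v-D_{i'})$ to coordinate $i'$ with weights $\pm1$. These units add $v$ to coordinate $i$ and change nothing else. If we replace $v$ by coordinate $i'$ and connect all the units to one register, they read coordinate $i$. Either operation uses $O(m)$ units, hence $O(\lambda)$ blocks. With the same number of blocks we can reset the ports and $\boldsymbol z$ to zero, by subtracting each coordinate from itself.

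**Memory blocks.** Assign consecutive *memory blocks* to the table. Call their hidden units and heads *cells*, and number the cells. Each position addresses one cell, and has the quantities $D_c$ available for all cells $c$. Let $\beta$ and $\rho$ be two further registers, with $\rho$ initially zero.

A hidden unit $c$ stores two vectors $\boldsymbol w_c^{\rm in},\boldsymbol w_c^{\rm out}$ of length $m'$. It computes

$$v=\sigma_R\big(\langle\boldsymbol w_c^{\rm in},\boldsymbol z\rangle+\beta-D_c\big).$$

It adds $v\boldsymbol w_c^{\rm out}$ to $\boldsymbol z$ and $v$ to $\rho$.

A head $c$ stores four $(k-3)\times m'$ matrices $\boldsymbol Q_c,\boldsymbol K_c,\boldsymbol V_c,\boldsymbol O_c^T$. It uses

$$\begin{aligned}\text{query}_j&=(\boldsymbol Q_c\boldsymbol z_j+\boldsymbol p_j^Q,\ -\Gamma,\ 2\Gamma j,\ -\Gamma j^2-D_c),\\ \text{key}_i&=(\boldsymbol K_c\boldsymbol z_i+\boldsymbol p_i^K,\ i^2,\ i,\ f_i),\\ \text{value}_i&=(\boldsymbol V_c\boldsymbol z_i+\boldsymbol p_i^V,\ f_i,\ 0,\ 0),\end{aligned}$$

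where $D_c$ is taken at position $j$. If the attended value is $(\boldsymbol v,\omega,0,0)$, the head adds $\boldsymbol O_c\boldsymbol v$ to $\boldsymbol z$, $\boldsymbol v$ to $\boldsymbol p^O$, and $\omega$ to $\rho$.

The stored entries are arbitrary integers in $[-A,A]$. All other weights of a memory block are $0$ or $\pm1$.

**Only the addressed cell acts.** At position $0$ we set $\boldsymbol z$, $\beta$ and the ports to zero. We claim that in a suitable pruned run position $0$ never changes, and each other position changes only at its addressed cell. If that cell is a head, we claim that

$$\omega=\operatorname{sig}\langle\boldsymbol Q_c\boldsymbol z+\boldsymbol p^Q,\ \boldsymbol K_c\boldsymbol z+\boldsymbol p^K\rangle,\qquad\boldsymbol v=\omega(\boldsymbol V_c\boldsymbol z+\boldsymbol p^V).\tag{1}$$

In the claimed run each position changes at most once. So $\boldsymbol z$ and the ports have a moderate bound that does not depend on $\Gamma$. The same is true of $\langle\boldsymbol w_c^{\rm in},\boldsymbol z\rangle+\beta$, and of the contribution $E_{ij}$ of the first $k-3$ coordinates to any attention logit. Choose $\Gamma$ to exceed these bounds by $\Delta$.

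We verify the claim by induction over the subblocks. A unit that is not addressed has negative input, and every unit at position $0$ has non-positive input. In a head, position $0$ has key and value zero, so its logit is $0$. The logit of $i\ge1$ is

$$E_{ij}-\Gamma(i-j)^2-D_c.$$

This is at most $-\Delta$ unless $i=j$ and the head is addressed. After discarding these positions, an addressed head at $j\ge1$ gives (1). Every other head attends only to position $0$ and adds nothing. This proves the claim.

**Reading a word.** A *line* is one of the vectors $\boldsymbol w_c^{\rm in},\boldsymbol w_c^{\rm out}$, or a row of $\boldsymbol Q_c,\boldsymbol K_c,\boldsymbol V_c$ or $\boldsymbol O_c^T$. Write a word as

$$\frac{R^s-1}2+\zeta,\qquad\zeta=\sum_{r<s}a_rR^r,\quad a_r\in\{-A,\dots,A\}.$$

Store $a_0,\dots,a_{s-1}$ in consecutive entries $i_0,\dots,i_0+s-1$ of a line. Then $\zeta$ is the inner product of that line with $\boldsymbol u=\sum_{r<s}R^r\boldsymbol e_{i_0+r}$. We fill the lines in order, so the cell, the line and $i_0$ follow from the index of the word by short arithmetic.

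Let the moderate integer $M\ge1$ bound all $|\zeta|$ and all $|\langle\boldsymbol Q_c\boldsymbol u,\boldsymbol K_c\boldsymbol u\rangle|$. Obtain $\gamma=\operatorname{sig}(-t)$ from (I3), for an integer $t$ chosen below. Before the memory blocks, each position $j\ge1$ writes one of the following probes, using gates and addressed writes. Whichever of $\boldsymbol z$, $\beta$ and the ports are not listed stay zero. The last column follows from the claim.

| Line | Probe | After the memory blocks |
|---|---|---|
| $\boldsymbol w_c^{\rm in}$ | $\boldsymbol z=\boldsymbol u,\ \beta=M$ | $\rho-M=\zeta$ |
| $\boldsymbol w_c^{\rm out}$ | $\beta=1$ | $\langle\boldsymbol z,\boldsymbol u\rangle=\zeta$ |
| row $a$ of $\boldsymbol O_c^T$ | $\boldsymbol p^V=2\boldsymbol e_a$ | $\langle\boldsymbol z,\boldsymbol u\rangle=\zeta$ |
| row $a$ of $\boldsymbol V_c$ | $\boldsymbol z=\gamma\boldsymbol u$ | $2\boldsymbol p^O[a]=\gamma\zeta+O(M^2\gamma^2)$ |
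| row $a$ of $\boldsymbol Q_c$ | $\boldsymbol z=\gamma\boldsymbol u,\ \boldsymbol p^K=\boldsymbol e_a$ | $4\rho-2=\gamma\zeta+O(M^2\gamma^2)$ |
| row $a$ of $\boldsymbol K_c$ | $\boldsymbol z=\gamma\boldsymbol u,\ \boldsymbol p^Q=\boldsymbol e_a$ | $4\rho-2=\gamma\zeta+O(M^2\gamma^2)$ |

The argument of $\operatorname{sig}$ in (1) is $0$ in the third row, $O(M\gamma^2)$ in the fourth, and $\gamma\zeta+O(M\gamma^2)$ in the last two. We have used $\operatorname{sig}(x)=\frac12+\frac x4+O(x^2)$.

The quantities in the last column take at most $s$ addressed reads each. In the last three rows, multiplying by $\lfloor1/\gamma\rfloor$ gives $\zeta+O(M^2\gamma)$. Choose $t$ so that this error is at most $\eta$ and $1/\gamma$ is moderate. Finally, add $(R^s-1)/2$, select the applicable row with gates, gate by $f_j$, and reset $\boldsymbol z$ and the ports.

**Counting.** A memory block holds

$$(2q+4h(k-3))\,s\lfloor m'/s\rfloor=(1-o(1))P/L$$

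table entries. All tables together therefore use at most $(1-\varepsilon+o(1))L+\mathrm{polylog}$ blocks. The rest of the program uses polylog blocks, so the total is at most $L$. $\square$

**Remark A.4.** Suppose the weights come from a fixed finite set $\mathcal A\supseteq\{0,\pm1\}$ of rationals. Choose positive integers $F,A'$ with $F\mathcal A\subseteq\{-A',\dots,A'\}$, and use $\boldsymbol u=F\sum_r(2A'+1)^r\boldsymbol e_{i_0+r}$. Then $\zeta$ is a short integer that determines the $s$ stored entries. A circuit converts them to a word in $[0,|\mathcal A|^s)$. Everything else uses the construction for $A=1$. Both theorems follow with $R=|\mathcal A|$.

### A.3 Stage 3: Window location

The *$g$-gram at $j$* is $x_{j-g+1},\dots,x_j$, where $x_i=0$ for $i\le0$. The next lemma uses fingerprints in the manner of Karp & Rabin (1987).

**Lemma A.5.** *Given $g\le n$ and a set of $P^{O(1)}$ inputs, a program without lookups computes an $O(\lambda)$-bit fingerprint at each position. Over all these inputs and positions, two fingerprints agree if and only if their $g$-grams agree.*

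*Proof.* Take a prime $p\le P^{O(1)}$ that exceeds both $V$ and the square of the number of input–position pairs. For length one, put $\phi(j)=x_j$. To pass from length $r$ to $r'=\min\{2r,g\}$, use a fetch to compute

$$\phi'(j)=\big(\phi(j)+a\,\phi(\max\{j-r'+r,0\})\big)\bmod p.$$

The $r'$-gram determines, and is determined by, the pair of fingerprints on the right. Two distinct pairs collide for at most one residue $a$, so some $a$ causes no collision. There are $O(\lambda)$ rounds. $\square$

**Lemma A.6.** *Sort $N\le P^{O(1)}$ distinct keys of $O(\lambda)$ bits, and cut them into consecutive groups of $\lambda^4$ keys, the last possibly smaller. A program maps each key to its group number, using tables of total size*

$$O\big(\lambda(1+N/\lambda^4)(1+\lambda/B)\big).$$

*Proof.* Run binary search on the first keys of the groups. Each of the $O(\lambda)$ lookups has its own copy of this list, with word length $O(1+\lambda/B)$. $\square$

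**Lemma A.7.** *Under the hypotheses of Theorem 3.1, every corpus has a program with tables of total size $o(P)$ that, on window $t$, returns either $t$ or "unknown" at position $n$. The probability of "unknown", over the corpus, is $o(1)$ uniformly in $0\le t<T$.*

*Proof.* Put $g=\lfloor n/2\rfloor$. A multiple $\tau\in[0,T)$ of $g$ is an *anchor* if $y_{\tau-g},\dots,y_{\tau-1}$ occurs exactly once in the corpus. Apply Lemma A.5 to the $T\le P^{O(1)}$ windows. The *key* of an anchor is the fingerprint of its $g$-gram.

The number of keys is $N=O(T/n)=O(P\min\{B/n,1\})$, so the tables of Lemma A.6 have size $o(P)$. For each group, store one short word that lists its keys and their anchors. This table has size

$$O\big((1+N/\lambda^4)(1+\lambda^5/B)\big)=o(P)+O(P\lambda/n)=o(P).$$

Each position can now test whether its fingerprint is a key. If position $j$ of window $t$ finds the key of $\tau$, uniqueness gives $t=\tau+n-j$. Such a position writes $t+1$, and all others write $0$. Position $n$ obtains the maximum by $O(\lambda)$ fetches at doubling distances.

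The program succeeds whenever $g\lfloor t/g\rfloor$ is an anchor, because the corresponding $g$-gram lies in window $t$. Otherwise that $g$-gram recurs within $T+n$ steps, forward or backward. We have $g/\log(T+n)\to\infty$. By stationarity and Lemma C.2, applied to the source and to its time reversal, this event has probability $o(1)$ uniformly in $t$. $\square$

### A.4 Stage 4: Digit extraction

Fix integers $\ell\ge1$, $U\ge2$ and a map $\psi:[V]^\ell\to\{0,\dots,U-1\}$. Cut $y_0,y_1,\dots$ into *pieces* of $\ell$ tokens, and call the $\psi$-value of a piece its *digit*. Group the pieces into *segments* of $b$ pieces each. The word of a segment is the base-$U$ number formed by its digits, most significant first.

When $B$ is large, there are too few blocks to extract these digits one at a time. We obtain the earlier digits from the context instead. The same principle makes thresholds hard to learn online (Littlestone, 1988).

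**Lemma A.8.** *Suppose $b\ell\le n$ and $U^b\le R^s$ with $s$ polylog. Let a table hold the words of the first $J$ segments. Given window $t$ and the number $t<Jb\ell$ at position $n$, a program computes there the digit of the piece containing $y_t$. It makes one lookup, taken here to be exact, and uses only (I1) afterwards.*

*Proof.* Let $S_0(j)$ be the digit of the $\ell$-gram at $j$, or $0$ if $j<\ell$. Using fetches, compute

$$S_{r+1}(j)=S_r(j)+U^{2^r}S_r(\max\{j-\ell2^r,0\})$$

as long as $2^{r+1}\le b$. Then $S_r(j)$ is the number formed by the digits of $2^r$ consecutive $\ell$-grams ending at $j$.

Write $t=(ib+e)\ell+o$ with $0\le e<b$ and $0\le o<\ell$, and let $e_r$ be the bits of $e$. Number the segments from $0$. Segment $i$ starts in the window just after position $j_{-1}=n-o-e\ell\ge1$. Put $j_r=j_{r-1}+e_r\ell2^r$ and fetch all the values $S_r(j_r)$.

Now look up the word $z$ of segment $i$. For $r=0,\dots,\lfloor\log b\rfloor$, use a gate to perform

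$$z\leftarrow U^{2^r}z-U^bS_r(j_r)\quad\text{if }e_r=1.$$

By induction, $S_r(j_r)$ consists of the leading $2^r$ digits of the current $z$ whenever $e_r=1$. The update deletes these digits and appends zeros. In total $e$ digits are deleted. The required digit is then $\lfloor z/U^{b-1}\rfloor$, which is a sum of $U-1$ thresholds. $\square$

### A.5 Upper bound on the loss

Fix $\varepsilon\in(0,1/2)$. By Lemma C.1, we can choose $\ell$, an integer $U\le2^{\ell(H+\varepsilon)}$ and a map $\psi$ with the following properties:

- The conditional entropy of $y_0$ given $y_{-\ell},\dots,y_{-1}$ is at most $H+\varepsilon$.
- Each non-zero digit has at most one preimage under $\psi$.
- A piece has digit $0$ with probability at most $\varepsilon$.

Set

$$s=\Big\lceil\frac\lambda B\Big\rceil,\qquad b=\Big\lfloor\frac1\ell\min\Big\{\frac{sB}{H+\varepsilon},\,n\Big\}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac T{b\ell},\,\frac{(1-\varepsilon)P}s\Big\}\Big\rfloor.$$

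Then $b\ell\le n$, $U^b\le R^s$ and $b\to\infty$. Either $s=1$ or $sB\le2\lambda=o(n)$. In both cases

$$b\ell/s=(1-o(1))\min\{B/(H+\varepsilon),\,n\}.$$

Since $b\ell=o(T)$, the number $T_0=Jb\ell$ of stored tokens satisfies

$$\frac{T_0}T\ge\min\Big\{1,\ \frac{(1-\varepsilon)H}{H+\varepsilon}\,\alpha\Big\}-o(1).\tag{2}$$

Run the programs of Lemmas A.7 and A.8. If $t$ is found, $t<T_0$ and the digit is non-zero, then the digit and $t\bmod\ell$ determine $y_t$. In this case let $\pi$ be the point mass at $y_t$. Otherwise let $\pi$ be the source's conditional distribution given the last $\ell$ tokens.

The program aims to predict $(1-\varepsilon)\pi+\varepsilon/V$. There are only $O(1)$ such distributions. Instruction (I3) supplies a constant in $(0,\varepsilon)$, and we round their logits to integer multiples of it. This changes each loss term by $O(\varepsilon)$. Gates select the right vector of logits.

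Only (I1) follows the last lookup, so the output is a Lipschitz function of the looked-up word, with a moderate constant. We can therefore choose $\eta$ so that the lookup error changes the output by $o(1)$. The tables have total size at most $(1-\varepsilon+o(1))P$. By Lemmas A.3 and A.1, some setting of the weights produces these logits up to $o(1)$.

For $t<T_0$, the loss is $O(\varepsilon)$ with probability at least $1-\varepsilon-o(1)$, and it is always at most $\log(V/\varepsilon)+O(\varepsilon)$. For $t\ge T_0$, the expected loss is at most $H+O(\varepsilon)$. Hence

$$\mathbb E\,\mathcal L^*\le(1-T_0/T)H+O(\varepsilon\log(V/\varepsilon))+o(1).$$

Using (2) and letting $\varepsilon\to0$, we obtain

$$\limsup\mathbb E\,\mathcal L^*\le H\max\{1-\alpha,0\}.\tag{3}$$

### A.6 Lower bound on the loss

Let $W=(1+o(1))P$ be the total number of weights.

**Lemma A.9.** *For every non-empty $\mathcal S\subseteq[V]^n$ there is a set $\mathcal G$ of Transformers with*

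$$\log|\mathcal G|\le W\big(\log|\mathcal S|+O(L\lambda)\big)$$

*and the following property. For every setting of the weights, some member of $\mathcal G$ predicts the same probabilities up to $1/P$ on all inputs in $\mathcal S$.*

*Proof.* Fix an input and let the weights range over $[-A,A]^W$. The predicted probabilities are computed in $O(L)$ rounds of $P^{O(1)}$ values each. Every value is a polynomial of degree at most two in weights and earlier values, a ReLU of an earlier value, or an entry of a softmax of earlier values.

As in Lemma A.1, all values are bounded by some $\Lambda=(AP)^{O(L)}$, and each round is $\Lambda^{O(1)}$-Lipschitz on the cube of radius $\Lambda+1$. Suppose we approximate each ReLU and softmax on this cube within a sufficiently small $\xi=\Lambda^{-O(L)}$. By induction over the rounds, all values then change by at most $1/(4P)$. Note that $\log(1/\xi)\le P^{O(1)}$.

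For ReLU, rescaling Lemma C.3 gives a rational approximation of degree $P^{O(1)}$.

An entry of a softmax of $r$ logits is $1/\sum_je^{a_j-a_i}$. Clip each difference to $[-E,E]$. If some difference exceeds $E$, the entry lies in $[0,e^{-E}]$ both before and after clipping. Otherwise the denominator, which is at least $1$, changes by at most $re^{-E}$.

Clipping is expressed by two ReLUs, which we approximate within $e^{-3E}$. On $[-E-1,E+1]$ we replace the exponential by a Taylor polynomial of degree $O(E)$, with error at most $e^{-E}$. The total error is $O(re^{-E})$. A suitable $E\le P^{O(1)}$ makes it at most $\xi$ and keeps the denominator above $1/2$. So softmax also has a rational approximation of degree $P^{O(1)}$.

Keep the weights and all approximate values over one common denominator, which does not vanish on $[-A,A]^W$. A round appends $P^{O(1)}$ rational functions of degree $P^{O(1)}$ in these quantities. It therefore multiplies the degree in the weights by $P^{O(1)}$. Each predicted probability is thus within $1/(4P)$ of a rational function of the weights of degree $P^{O(L)}$.

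Compare these functions, for all inputs in $\mathcal S$, with the multiples of $1/(2P)$ in $[-1,2]$. The outcomes are the signs of $O(P|\mathcal S|)$ polynomials of degree $P^{O(L)}$. By Lemma C.4 there are at most $(|\mathcal S|P^{O(L)})^W$ sign vectors. Two weight settings with the same sign vector agree up to $1/P$ on $\mathcal S$. Choose one setting for each sign vector that occurs. $\square$

*Proof of Theorem 3.1.* If $B\le nH$, let $\mathcal S=[V]^n$ and let $\mathcal G$ contain all $2^{WB}$ weight settings. Otherwise $L\lambda=o(n)$, and we apply Lemma A.9 to the typical set $\mathcal S=\mathcal S_n$ of Lemma C.1. In both cases $\mathcal G$ does not depend on the corpus, and

$$\log|\mathcal G|\le(1+o(1))P\min\{B,nH\}=(\alpha+o(1))TH.$$

By stationarity and Markov's inequality, only $o(T)$ windows lie outside $\mathcal S$, with probability $1-o(1)$.

Each $\mathcal N'\in\mathcal G$ defines a distribution $\nu_{\mathcal N'}$ on corpora. The first $n$ tokens are uniform. Each later token has law $(p_{\mathcal N'}+1/P)/(1+V/P)$ if its window is in $\mathcal S$, and is uniform otherwise. If $\mathcal N'$ approximates a minimizer of the training loss on the corpus $y$, then with probability $1-o(1)$,

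$$-\log\nu_{\mathcal N'}(y)\le T\mathcal L^*+n\log V+T\log(1+V/P)+o(T)=T\mathcal L^*+o(T).$$

Let $\mu$ be the law of the corpus. For each fixed $\mathcal N'$ we have $\mathbb E[\nu_{\mathcal N'}(y)/\mu(y)]\le1$. By Markov's inequality and a union bound, $\nu_{\mathcal N'}(y)\le T|\mathcal G|\,\mu(y)$ for all $\mathcal N'\in\mathcal G$, with probability at least $1-1/T$. Lemma C.1 gives $-\log\mu(y)=TH+o(T)$ in probability. Therefore, with probability $1-o(1)$,

$$\mathcal L^*\ge H-\frac{\log|\mathcal G|}T-o(1)\ge(1-\alpha)H-o(1).$$

Put $a=H\max\{1-\alpha,0\}$. Since $\mathcal L^*\ge0$, the last bound gives $\mathbb E\max\{a-\mathcal L^*,0\}\to0$. Together with (3), this yields $\mathbb E|\mathcal L^*-a|\to0$. $\square$

## B Proof of Theorem 4.1

There are $2^{(1+o(1))PB}$ weight settings, and each memorizes at most one labeling of the given queries. This proves the second part.

For the first part we store the labels without storing the queries, as in succinct retrieval structures (Dietzfelbinger & Pagh, 2008).

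**Keys.** Apply Lemma A.5 with $g=n$. Under a causal mask, the key of $(x,j)$ is the fingerprint at $j$. Without a mask, it is the pair formed by $j$ and the fingerprint at $n$. Distinct queries have distinct keys. Since $N\le PB$ and $B\le\lambda^2$, Lemma A.6 finds the group of a key with tables of size $O(P/\lambda)$.

**Words.** Put $w=\lambda^4$, and let $s$ be the least integer with $R^s>2NC^w$. Then

$$sB\le w\log C+O(\lambda^2).$$

Choose a short prime $p\ge2Cw$ large enough that concatenation embeds all pairs $(z,\kappa)$ of a word and a key in $\mathbb F_p$. Choose a uniformly random polynomial over $\mathbb F_p$ of degree less than $2w$. Let $F(z,\kappa)\in[C]$ be one plus the residue modulo $C$ of its value at $(z,\kappa)$. The values of $F$ at any $2w$ distinct pairs are independent.

Call $z$ *correct* for a group if $F(z,\kappa)$ is the label of $\kappa$ for every key $\kappa$ in the group. Each $z$ is correct with probability at least $(1/C-1/p)^w\ge C^{-w}/2$, and these events are pairwise independent. By Chebyshev's inequality, a group has no correct word with probability at most $2C^w/R^s<1/N$. There are at most $N$ groups, so some polynomial gives every group a correct word.

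Fix this polynomial and store one correct word per group. The table has size

$$\lceil N/w\rceil s\le(1+o(1))\frac{N\log C}B+\mathrm{polylog}\le(1-\varepsilon+o(1))P.$$

**Evaluation.** The program computes the key, finds its group, looks up the word and evaluates $F$. The last step is a circuit of polylog size. The program outputs the logit $\lambda$ for the resulting label and $0$ for the others. Lemmas A.3 and A.1 complete the proof. $\square$

## C Technical Lemmas

We use the following published results. In the first two, the source is stationary and ergodic over a finite alphabet, with law $\mu$ and entropy rate $H$.

**Lemma C.1** (Shannon–McMillan–Breiman; see Shields, 1996). *Almost surely, $-\frac1r\log\mu(y_0,\dots,y_{r-1})\to H$. Consequently, there are sets $\mathcal S_r\subseteq[V]^r$ of probability $1-o(1)$ and size at most $2^{r(H+o(1))}$. Moreover, the conditional entropy of $y_0$ given $y_{-r},\dots,y_{-1}$ tends to $H$.*

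**Lemma C.2** (Ornstein & Weiss, 1993; Shields, 1996, Section II.5). *Let $\tau_r$ be the least $i\ge1$ with $(y_i,\dots,y_{i+r-1})=(y_0,\dots,y_{r-1})$. Almost surely, $\frac1r\log\tau_r\to H$.*

**Lemma C.3** (Newman, 1964). *For every $r\ge5$, some rational function of degree $O(r)$ without poles in $[-1,1]$ is within $3e^{-\sqrt r}$ of $|x|$ on that interval.*

**Lemma C.4** (Warren, 1968; Goldberg & Jerrum, 1995). *Any $M\ge W$ real polynomials of degree at most $D\ge1$ in $W$ variables take at most $(8eDM/W)^W$ sign vectors in $\{-1,0,1\}^M$. In particular, the number of sign vectors is at most $(8eDM)^W$ for every $M\ge1$.*
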